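# Near-Optimal Task Replication with Few Forks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler in a data center can hide slow machines by starting extra copies of a task and keeping the first result. The starting times of the copies determine both the completion time and the machine time spent. For i.i.d. execution times with finitely many positive values, Wang, Joshi and Wornell confined the optimal starting times of a single task to a finite set, which can leave exponentially many policies to compare. In the same model, we show that every policy for one task on $m$ machines is matched within a factor $1+\epsilon$, in both expected completion time and expected machine time, by a policy that starts copies at only $\log^* m+O(\epsilon^{-2}\log(1/\epsilon))$ instants. For fixed $\epsilon$, this is optimal up to an additive constant. It yields a search space polylogarithmic in $m$ and an efficient polynomial-time approximation scheme. The upper bounds extend, with a mild dependence on $n$, to $n$ parallel tasks that share one starting time vector. We also prove that minimizing a weighted sum of the two metrics is strongly NP-hard whenever machine time has positive weight, and admits no fully polynomial approximation scheme unless P = NP.

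## 1 Introduction

A large computation in a data center is usually divided into tasks that run on separate machines. The time a machine needs for a task is unpredictable, and one slow machine can delay the entire job [1]. A common remedy is to start several copies of a task and stop them all when one finishes. Early copies shorten the wait, but they consume machine time even when they turn out to be unnecessary. The scheduler must therefore decide when to start each copy.

Wang, Joshi and Wornell [2] formulated this as the minimization of a weighted sum $J_\lambda$ of expected completion time and expected machine time. Their main structural result [2, Theorem 3] concerns one task, $m$ machines, and an execution time with values $\alpha_1<\dots<\alpha_l$. It states that optimal starting times can be found in

$$
\mathcal V_m=\Big\{\sum_i w_i\alpha_i:\ w_i\in\mathbb Z,\ \sum_i|w_i|\le m\Big\}\cap[0,\alpha_l].
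$$

The resulting search is finite but can be exponential. For this reason, [2] proposes heuristics, without performance guarantees, for one task and for several.

In this paper we show that the search space collapses once an arbitrarily small loss is allowed, and that some loss is unavoidable in polynomial time unless P = NP. The key quantity is the number of *forks* of a policy, that is, the number of distinct instants at which it starts machines.

### 1.1 Related prior work

Later work has mostly evaluated particular policies or distributions. Single-fork policies for many tasks are analyzed in [3], delayed replication and coding in [4], and replication with queueing in [5]. The closest follow-up is by Badita, Parag and Aggarwal [6], who consider the same multi-fork policies as we do. They compute both metrics for shifted exponential execution times, under a spacing condition when there are several delayed forks, and observe that more forks improve the trade-off. To our knowledge, no approximation scheme, hardness result, or sharp bound on the number of forks was known for general distributions.

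Stein et al. [7] choose invocation times for redundant service providers under a deadline. Luby, Sinclair and Zuckerman [8] find optimal restart strategies, in which an unfinished run is abandoned. Our model has no deadline and does not abandon copies.

Several of our tools come from other settings. Replication that grows like a tower of twos is familiar from parallel algorithms and load balancing [9, 10]. Time stretching and geometric rounding are standard in scheduling [11], and we sparsify with Carathéodory's theorem. Our reduction encodes a graph by integer differences, following Codenotti, Gerace and Vigna [12]. It also builds on the fact that replication does not change expected machine time when execution times are exponential [3, 5].

### 1.2 Our contribution

For the model of [2], recalled in Section 2, we prove the following.

1. For one task, $\log^* m+O(\epsilon^{-2}\log(1/\epsilon))$ forks approximate the entire trade-off region within a factor $1+\epsilon$, whatever the distribution.
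2. When machine time has positive weight, even a constant-factor approximation can require $\log^*m-O(1)$ forks, and a factor $1+\epsilon$ can require $\Omega(1/\epsilon)$ forks.
3. A policy within a factor $1+\epsilon$ of the optimum can be computed in $2^{O(\epsilon^{-3})}$ times polynomial time, with the numbers of machines and tasks given in unary. For several tasks, the optimum is taken over policies with a common starting time vector, which is the class searched by the multi-task heuristic of [2].
4. When machine time has positive weight, exact optimization is strongly NP-hard even for one task.

### 1.3 Organization of the paper

Section 2 gives the model and Section 3 an example. Sections 4 and 5 state the results for one task and for several tasks. Sections 6 and 7 contain the proofs, and Section 8 discusses what remains open.

## 2 Model and notation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $|x|^+=\max\{0,x\}$. The symbol $\log$ denotes the logarithm to base 2. Define

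$$a_0=1,\qquad a_{i+1}=2^{a_i},\qquad \log^*m=\min\{i:a_i\ge m\}.$$

Throughout, $0<\epsilon\le 1/2$ and $0\cdot\infty=0$. Constants in $O(\cdot)$ are absolute unless a subscript shows otherwise.

### 2.2 System model

There are $n$ tasks, each with $m$ machines of its own. The execution times $X_{i,j}$ are independent copies of a random variable $X$, whose distribution $P_X$ is supported on $0<\alpha_1<\dots<\alpha_l$.

A *policy* is a vector $\mathbf t=[t_1,\dots,t_m]$ with $0=t_1\le\dots\le t_m$. At time $t_j$, every unfinished task receives its $j$-th copy. All copies of a task run until one of them finishes. An entry $t_j\ge\alpha_l$ represents an unused machine. The *forks* of $\mathbf t$ are its distinct entries, including $0$.

For $n=1$, these policies achieve everything that dynamic launching achieves [2, Theorem 1].

### 2.3 Performance metrics

Task $i$ finishes at $T_i=\min_j(t_j+X_{i,j})$. The completion time and the machine time are

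$$T=\max_iT_i,\qquad C=\frac1n\sum_{i,j}|T_i-t_j|^+ .$$

We denote their expectations by $\bar T(\mathbf t)$ and $\bar C(\mathbf t)$. For $\lambda\in[0,1]$, the cost is $J_\lambda=\lambda\bar T+(1-\lambda)\bar C$, and $J^*_\lambda$ is its minimum over all policies.

Let $h(x)=-\ln\mathbb P[X>x]\in[0,\infty]$ be the cumulative hazard. It is nondecreasing, right-continuous, and zero for $x<\alpha_1$. Put

$$N(s)=|\{j:t_j\le s\}|,\qquad H(s)=\sum_jh(s-t_j),\qquad S(s)=e^{-H(s)}=\mathbb P[T_1>s].$$

With $\phi(y)=1-(1-y)^n$, we have

$$\bar T=\int_0^\infty\phi(S(s))\,ds,\qquad \bar C=\int_0^\infty N(s)S(s)\,ds.\tag{1}$$

On $[0,1]$, the function $\phi$ is increasing and concave, and $y\le\phi(y)\le ny$. In particular, $y'\le cy$ with $c\ge1$ implies $\phi(y')\le c\phi(y)$.

### 2.4 Near-optimal policies

**Definition 1 (Domination).** A policy $\mathbf t'$ *$c$-dominates* $\mathbf t$ if $\bar T(\mathbf t')\le c\bar T(\mathbf t)$ and $\bar C(\mathbf t')\le c\bar C(\mathbf t)$.

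This implies $J_\lambda(\mathbf t')\le cJ_\lambda(\mathbf t)$ for every $\lambda$.

In statements about computation, the input numbers are rational and written in binary, except that $m$ and $n$ are in unary. We denote the input length by $\ell$. The integrands in (1) are step functions with $O(ml)$ steps, so a rational policy can be evaluated exactly in polynomial time.

## 3 Motivating example

Take one task, let $L=4^m/m$, and let

$$X=\begin{cases}1&\text{with probability }3/4,\\ L&\text{with probability }1/4.\end{cases}\tag{2}$$

Stragglers are so slow that a good policy must be prepared to use almost all $m$ machines. Starting them together gives $\bar C\ge m$. Starting one per unit of time gives $\bar C\le\sum_{j\ge1}j4^{1-j}+mL4^{-m}<3$, but takes $m$ forks.

Now raise the number of machines to $\min\{m,a_i\}$ at time $i$, so that it runs through $1,2,4,16,65536,\dots$ Then

$$\bar T\le\bar C\le1+\sum_{i\ge1}a_i4^{-a_{i-1}}+mL4^{-m}=2+\sum_{i\ge1}2^{-a_{i-1}}\le3,$$

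with only $1+\log^*m$ forks. Each stage makes the next so unlikely that it can afford exponentially more machines. We will see that for every distribution, a near-optimal policy can end in this way after a bounded number of initial forks.

## 4 Single-task scheduling

In this section $n=1$. Theorem 1 is a special case of the results in Section 5. The other statements are proved in Section 6.

### 4.1 Near-optimal scheduling

**Theorem 1.** For every $P_X$, $m$ and $\epsilon$:

(a) Every policy is $(1+\epsilon)$-dominated by a policy with at most $\log^*m+O(\epsilon^{-2}\log(1/\epsilon))$ forks.

(b) The latter policy can be taken from an explicit set that depends only on $m,\epsilon,\alpha_1,\alpha_l$ and has size at most
$$\log(4\alpha_l/\alpha_1)\cdot(\epsilon^{-1}\log2m)^{O(\epsilon^{-2}\log(1/\epsilon))}.$$

(c) Given $\lambda$, a policy with $J_\lambda\le(1+\epsilon)J_\lambda^*$ can be found deterministically in time $2^{O(\epsilon^{-3})}\ell^{O(1)}$.

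Unlike the set $\mathcal V_m^m$ of [2], the set in (b) does not grow with the number of support points. For fixed $\epsilon$, it grows only polylogarithmically with $m$. The next theorem shows that the term $\log^*m$ is necessary, including its coefficient.

**Theorem 2.** Let $0\le\lambda<1$.

(a) For the distribution (2) and any $c\ge1$, every policy with $J_\lambda\le cJ^*_\lambda$ has at least $\log^*m-O_{c,\lambda}(1)$ forks.

(b) For every $k\ge1$, there are $m$ and $P_X$ for which every policy with at most $k$ forks has $J_\lambda\ge(1+\frac1{50k})J_\lambda^*$.

### 4.2 Exact scheduling

We first refine the exact search of [2].

**Proposition 3.** The entries of some optimal policy can be listed so that the first is $0$ and each later one differs from an earlier one by an element of $\{0,\pm\alpha_1,\dots,\pm\alpha_l\}$. Hence it suffices to compare $(m-1)!\,(2l+1)^{m-1}$ policies.

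The exponent of this search cannot be made sublinear in $m$, under a standard hypothesis.

**Theorem 4.** For each fixed rational $\lambda\in[0,1)$, minimizing $J_\lambda$ is strongly NP-hard and has no fully polynomial-time approximation scheme unless P = NP. For $\lambda=0$, the Exponential Time Hypothesis rules out an exact algorithm with running time $g(m)\ell^{o(m)}$ for any computable $g$.

The remaining case $\lambda=1$ is trivial, since it is then optimal to start every machine at time $0$.

## 5 Multi-task scheduling

We now allow any number $n$ of tasks, all following the same vector $\mathbf t$. Proofs are in Section 7.

**Definition 2 (Tower policy).** Let $0=t_1\le\dots\le t_j\le\sigma$ and $u>0$. The *tower completion* with base $j$, start $\sigma$ and spacing $u$ keeps $t_1,\dots,t_j$ and starts the remaining machines so that

$$N(s)=\min\{m,a_ij\}\quad\text{for }\sigma+(i-1)u\le s<\sigma+iu,\quad i\ge1 .$$

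It is a *$k$-tower policy* if $t_1,\dots,t_j$ take at most $k$ distinct values.

A $k$-tower policy has at most $k+\log^*m$ forks and is described by $O(k)$ numbers.

**Theorem 5.** There is $k=O(\epsilon^{-2}\log(1/\epsilon)\log\log4n)$ such that, for every $P_X$ and $m$, every policy is $(1+\epsilon)$-dominated by a $k$-tower policy.

**Theorem 6.** For some $k$ of the same order, the dominating policy can be taken from an explicit set $\mathcal F$ of $k$-tower policies. This set depends only on $m,n,\epsilon,\alpha_1,\alpha_l$, and

$$|\mathcal F|\le\log(4\alpha_l/\alpha_1)\cdot(\epsilon^{-1}\log2mn)^{O(k)} .$$

All its members can be listed and evaluated in time $2^{O(\epsilon^{-3})}\ell^{O(1)}$.

The member of $\mathcal F$ with the least $J_\lambda$ therefore has cost at most $(1+\epsilon)J_\lambda^*$. The case $n=1$ gives Theorem 1.

**Remark.** The same set handles a feasible budget $\bar C\le c$. Among its members with $\bar C\le(1+\epsilon)c$, choose one with the least $\bar T$. Its expected completion time is at most $1+\epsilon$ times that of any policy within the budget.

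## 6 Proofs for single-task scheduling

### 6.1 Proof of Theorem 2

**(a)** Section 3 shows that $J_\lambda^*\le3$, so the policy has $\bar C\le D:=3c/(1-\lambda)$. Let $s_1<\dots<s_r$ be its forks in $[0,L-1]$, and put $n_i=N(s_i)$ and $n_0=0$.

For $s<L$ we have $S(s)=4^{-N(s-1)}$. Restricting (1) to $[s_i,s_i+1)$ gives $n_i4^{-n_{i-1}}\le D$. Restricting it to $[0,L)$ gives $L4^{-n_r}\le D$.

Choose $i_0$ with $a_{i_0}\ge2\log4D$. If $y\ge a_{i_0}$ and $x\le y/4$, then $D4^x\le2^y/4$. By induction, $n_i\le a_{i_0+i}/4$. Therefore $m\le L\le a_{i_0+r+1}$, and $r\ge\log^*m-i_0-1$.

**(b)** Let $M\ge2k$ be a large integer, $r=M^2$ and $m=M^{r-1}$. Let $X$ have support $\{M^{-r},\dots,M^{-1},1,M\}$, with $h(M^{-i})=M^{-i}$ for $0\le i\le r$. Then $h(x)\le x$ for $0\le x<M$, and $h(x)\ge x/M$ for $x\ge M^{-r}$.

*A good policy.* For $i=1,\dots,r$ in turn, keep $M^{i-1}$ machines running for a duration $M^{-i}$. By the end of stage $i$, the machines added at its beginning contribute at least $\theta=(M-1)/M^2$ to $H$. The stages thus contribute at most $M^{-1}/(1-e^{-\theta})=1+O(1/M)$ to $\bar C$, and $O(1/M)$ to $\bar T$.

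After the last stage, $H\ge\max\{M-1,mv/M\}$, where $v$ is the time since the last fork. The remaining contribution to either metric is at most

$$\int_0^\infty m\,e^{-(M-1)/2}e^{-mv/(2M)}\,dv=2Me^{-(M-1)/2}.$$

Hence $J^*_\lambda\le1-\lambda+O(1/M)$.

*Policies with at most $k$ forks.* Represent $T$ as $\min\{s:H(s)\ge E\}$, where $E$ is exponential with mean 1. If $T<M$, then $C\ge H(T)$. Otherwise $C\ge M$. In either case,

$$C\ge\min\{H(T),M\}\ge\min\{E,M\}.\tag{3}$$

The machines of one fork contribute to $H$ a step function whose finite positive values form a geometric progression with ratio $M$. At most one of these values lies in $(1/M,1]$. Call a jump of $H$ *major* if some fork's contribution jumps to such a value, or if $H$ first exceeds 1 there.

There are at most $k+1$ major jumps. The other jumps made before $H$ exceeds 1 have total size at most $k/M\le1/2$. So the major jumps pass over at most $k+1$ disjoint subintervals of $[0,1]$, of total length at least $1/2$.

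When $E$ lies in such a subinterval, the slack in the second inequality of (3) is at least the distance from $E$ to its right endpoint. The density of $E$ on $[0,1]$ is at least $1/e$. By the Cauchy–Schwarz inequality,

$$\bar C\ge1-e^{-M}+\frac1{8e(k+1)}.$$

Since $8e(k+1)<44k$, the claim follows for $M$ large enough. ∎

### 6.2 Proof of Proposition 3

Fix $t_1=0$ and let the other entries range over $[0,\alpha_l]$ in any order. Cut this box by the hyperplanes $t_j-t_i=v$ with $i\ne j$ and $v\in\{0,\alpha_1,\dots,\alpha_l\}$. These include the facets of the box.

For fixed execution times $X_1,\dots,X_m$, each function $|t_i+X_i-t_j|^+$ is affine on each closed cell. Hence $|T-t_j|^+=\min_i|t_i+X_i-t_j|^+$ is concave there. So is $T$, and therefore so is $J_\lambda$.

Some vertex of a cell is thus optimal. The hyperplanes through a vertex determine it uniquely, so their index pairs $\{i,j\}$ form a connected graph on $[m]$. List the entries in the order of a search of this graph from 1. The $j$-th entry has at most $(j-1)(2l+1)$ possibilities. ∎

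### 6.3 Proof of Theorem 4

We perturb a geometric distribution so that two machines save machine time when their starting times are a prescribed distance apart.

Let $G$ be a graph on $[\nu]$, and let $3\le\omega\le\nu$ be the clique size sought. Put $b=3\nu^2+1$ and

$$g_v=v+v^2b+v^3b^2,\qquad D=g_\nu,\qquad\mathcal E=\{|g_u-g_v|:uv\text{ is an edge}\}\subseteq[D].$$

The following encoding is in the manner of [12].

**Lemma 7.** $G$ has an $\omega$-clique if and only if there are $\omega$ integers whose pairwise distances all lie in $\mathcal E$.

*Proof.* The labels of a clique are such integers. For the converse, note that the base-$b$ expansion of a sum of three labels gives the first three power sums of the vertices. It therefore determines the vertices as a multiset.

Translate the integers to $0,y_1,\dots,y_{\omega-1}$, and write $y_i=g_{u_i}-g_{v_i}$ with $u_iv_i$ an edge. For $i\ne j$, write $y_i-y_j=g_x-g_{x'}$ with $xx'$ an edge. The arcs $u_i\to v_i$, $v_j\to u_j$ and $x'\to x$ then have the same multiset of heads as of tails. None is a loop, so they form a directed triangle. Thus either $v_i=v_j$ and $u_iu_j$ is an edge, or $u_i=u_j$ and $v_iv_j$ is an edge.

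Distinct ordered pairs that pairwise agree in a coordinate must all agree in the same coordinate. That common vertex and the $\omega-1$ other endpoints form a clique. ∎

**The instance.** Let $z=c\omega^2D$, where $c\ge16$ is a large integer depending only on $\lambda$. Put $m=\omega$ if $\lambda=0$, and $m=\omega z^4$ otherwise. Let

$$w=z^3,\qquad p=\frac1{mz^4},\qquad \Psi(y)=\frac1{w^2}\sum_{d\in\mathcal E}\Big(\big|w^2-(y-3wd)^2\big|^+\Big)^2 .$$

The summands have disjoint supports in $[2w,\infty)$. Hence $0\le\Psi\le w^2$ and $\sum_{y\in\mathbb Z}\Psi(y)\le2Dw^3$. Moreover, $\Psi'$ is Lipschitz, $|\Psi''|\le8$, and $\Psi''$ has total variation at most $40D$. The last two bounds also hold for

$$\Delta^2\Psi(y):=\Psi(y+1)-2\Psi(y)+\Psi(y-1)=\int_{-1}^1(1-|x|)\Psi''(y+x)\,dx .$$

Define a positive integer random variable $X^\circ$ by

$$\mathbb P[X^\circ=y+1\mid X^\circ>y]=\pi(y):=p\big(1-\Delta^2\Psi(y)/z\big)\in[p/2,2p],\qquad y=0,1,\dots$$

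To obtain $X$, first replace $X^\circ$ by $\min\{X^\circ,L\}$, where $L=p^{-2}$. Then round the probability of each value below $L$ down to a multiple of $(mL)^{-2}$, giving the remainder to $L$. All values and denominators in the instance are polynomially bounded in $\nu$.

These two steps change both metrics of every policy by $O(1)$. Truncation replaces $T$ by $\min\{T,L\}$, which changes each metric by at most $m\,\mathbb E|X^\circ-L|^+\le2p^{-2}e^{-1/(2p)}$. The rounding can be coupled so that some execution time changes with probability at most $1/(mL)$, and always $T,C\le mL$. We may therefore compute with $X^\circ$.

**Lemma 8.** Every policy with integer entries satisfies

$$\bar C=mz^4-mz\,\Gamma+O(mD),\qquad\text{where }\Gamma=\frac1{m^2w^2}\sum_{i,j}S(t_i)\Psi(t_i-t_j).$$

*Proof.* For integers $s\ge0$, put

$$Q(s)=\mathbb P[T=s+1\mid T>s],\qquad\Pi(s)=\sum_{j:\,t_j\le s}\pi(s-t_j).$$

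Then $\Pi\le2mp=2z^{-4}$ and $\Pi-\Pi^2/2\le Q\le\Pi$. Since $\sum_sS(s)Q(s)=1$, we obtain $\sum_sS(s)\Pi(s)=1+O(mp)$. Substitute the definition of $\pi$, use $\bar C=\sum_sN(s)S(s)$, and sum by parts twice. This gives

$$\bar C=\frac1p+O(m)-\frac1z\sum_j\sum_{s\ge1}\Psi(s-t_j)\big(-\Delta^2S(s)\big).\tag{4}$$

From $S(s)-S(s+1)=S(s)Q(s)$, we get

$$
\begin{aligned}
-\Delta^2S(s)&=S(s)\big(Q(s)-Q(s-1)\big)-S(s-1)Q(s-1)^2\\
&=S(s)\big(\Pi(s)-\Pi(s-1)\big)+O(z^{-8}).
\end{aligned}
$$

Also $\Pi(s)-\Pi(s-1)=p\,|\{i:t_i=s\}|+\xi(s)$, where $\sum_s|\xi(s)|\le40Dmp/z=40Dz^{-5}$. The double sum in (4) is therefore

$$pm^2w^2\Gamma+O(mw^2Dz^{-5})+O(mDw^3z^{-8})=mz^2\Gamma+O(mDz).\qquad∎$$

**If $G$ has an $\omega$-clique,** start $m/\omega$ machines at time $3w(g_v-g_{v_0})$ for each clique vertex $v$, where $v_0$ is the least one. Every starting time satisfies $S(t_i)\ge1-3wD\cdot2mp=1-6D/z$. Hence $\Gamma\ge\frac12(1-\frac1\omega)-O(D/z)$.

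After the last fork, $Q\ge mp/4$, so $\bar T=O(z^4)$. By the choice of $m$, we have $\lambda\bar T=O(m)$. Thus

$$\frac{J^*_\lambda}{1-\lambda}\le mz^4-\frac{mz}2\Big(1-\frac1\omega\Big)+O_\lambda(mD).\tag{5}$$

**If $G$ has no $\omega$-clique,** take an optimal policy for $X$ with integer entries, which exists by Proposition 3. Join machines $i$ and $j$ when $\Psi(|t_i-t_j|)>0$. For such a pair, $|t_i-t_j-3wd_{ij}|<w$ for a unique integer $d_{ij}$, and $|d_{ij}|\in\mathcal E$.

For a triangle $i,j,r$, adding three such inequalities gives $|d_{ij}-d_{ir}+d_{jr}|<1$, so $d_{ij}=d_{ir}-d_{jr}$. An $\omega$-clique of machines would therefore contradict Lemma 7. By Turán's theorem, a graph on $m$ vertices without an $\omega$-clique has at most $(1-\frac1{\omega-1})\frac{m^2}2$ edges. Hence

$$\frac{J^*_\lambda}{1-\lambda}\ge mz^4-\frac{mz}2\Big(1-\frac1{\omega-1}\Big)-O(mD).\tag{6}$$

For $c$ large enough, the right side of (6) exceeds that of (5) by at least $mz/(4\omega^2)$, and their ratio is at least $1+1/(4\omega^2z^3)$. This proves strong NP-hardness. The relative gap is inverse polynomial in $\nu$, so a fully polynomial approximation scheme would decide Clique in polynomial time.

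Finally, for $\lambda=0$ we have $m=\omega$ and $\ell=\nu^{O(1)}$. The last assertion follows because, under the Exponential Time Hypothesis, Clique has no algorithm with running time $g(\omega)\nu^{o(\omega)}$ [13]. ∎

## 7 Proofs for multi-task scheduling

We replace the end of a given policy by a tower at the first point where doing so is cheap. Because no earlier point is cheap, the hazard of the earlier machines is limited. This limit lets us preserve their effect using few linear constraints, and hence few forks.

We prove Theorems 5 and 6 with factors $e^{6\epsilon}$ and $e^{9\epsilon}$, respectively. Replacing $\epsilon$ by $1/\lceil18/\epsilon\rceil$ gives the stated versions. Put

$$\Lambda=8+\log^*n,\qquad R=3+\ln n,\qquad q_j=\min\{x:h(x)\ge1/j\}.$$

The numbers $q_j$ are positive and nonincreasing in $j$.

### 7.1 Rounding the number of machines

Let $\mathcal G=\{\min\{m,\lfloor(1+\epsilon)^i\rfloor\}:i\ge0\}$. Rounding $j\in[m]$ up to $\mathcal G$ increases it by a factor of at most $1+\epsilon$.

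**Lemma 9.** If two policies satisfy $N\le N'\le(1+\epsilon)N$, then $\mathbf t'$ $(1+\epsilon)$-dominates $\mathbf t$.

*Proof.* We have $t_j'\le t_j$ for all $j$, so $S'\le S$. Now apply (1). ∎

Round $N$ up to $\mathcal G$ in the given policy, and from now on let $\mathbf t$ denote the result. Its machines with index above $m/R$ have $O(\epsilon^{-1}\log R)$ distinct starting times.

### 7.2 Inserting a tower

A *cut* of $\mathbf t$ is a pair $(j,\sigma)$ with $j\in[m]$ and $t_j\le\sigma\le t_{j+1}$, where $t_{m+1}=\infty$. In particular, $(N(s),s)$ is a cut for every $s\ge0$. Let $\chi(s)$ be the indicator of $N(s)\le m/R$.

**Lemma 10.** For a cut $(j,\sigma)$, let $\mathbf t'$ be the tower completion with base $j$, start $\sigma$ and spacing $q_j$. Then

$$
\begin{aligned}
\bar T(\mathbf t')&\le\bar T(\mathbf t)+\Lambda q_j\,\phi(S(\sigma))-\tfrac12\int_\sigma^\infty\phi(S)\chi,\\
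\bar C(\mathbf t')&\le\bar C(\mathbf t)+\Lambda q_j\,jS(\sigma)-\tfrac12\int_\sigma^\infty NS\chi .
\end{aligned}
$$

*Proof.* Write $u=q_j$, and let $K\ge0$ be least with $a_Kj\ge m$. The two policies agree before $\sigma$.

Consider the stage $[\sigma+(i-1)u,\sigma+iu)$, where $1\le i\le K$. At least $(a_{i-1}-1)j$ machines of index above $j$ have age at least $u$. Thus $S'\le S(\sigma)e^{1-a_{i-1}}$ during this stage. The $K$ stages contribute to $\bar C(\mathbf t')$ at most

$$ujS(\sigma)\sum_{i\ge1}a_ie^{1-a_{i-1}}\le ujS(\sigma)\,e\sum_{a\ge1}(2/e)^a\le8ujS(\sigma).$$

During stage $i$, we also have $\phi(S')\le\phi(S(\sigma))\min\{1,ne^{1-a_{i-1}}\}$. At most $\log^*n$ stages have $a_{i-1}<n$, and $\sum_{a\ge n}ne^{1-a}\le\sum_{a\ge1}ae^{1-a}<3$. So the stages contribute at most $\Lambda u\phi(S(\sigma))$ to $\bar T(\mathbf t')$.

For $s\ge\sigma$, compare $\mathbf t'$ at time $s+Ku$ with $\mathbf t$ at time $s$. Under $\mathbf t'$, each machine $i\le j$ has age at least $s-t_i$. Each machine $i>j$ has age at least $s-\sigma+u\ge\max\{s-t_i,u\}$. With $x=m/N(s)$, it follows that

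$$S'(s+Ku)\le S(s)e^{-(m-N(s))/j}\le S(s)e^{1-x}.$$

Since $x\ge1$ and $xe^{1-x}\le1$, both integrands in (1) for $\mathbf t'$ at $s+Ku$ are at most those for $\mathbf t$ at $s$. If $\chi(s)=1$, then $x\ge R$, so $xe^{1-x}\le1/2$ and $ne^{1-x}\le1/2$. Both integrands are then at most half as large. Integrating over $s\ge\sigma$ completes the proof. ∎

Lemma 10 suggests the following allowances for the cost of a tower:

$$Z_T(s)=\epsilon\bar T(\mathbf t)+\tfrac12\int_s^\infty\phi(S)\chi,\qquad Z_C(s)=\epsilon\bar C(\mathbf t)+\tfrac12\int_s^\infty NS\chi .$$

Define

$$\rho(j,s)=\frac{\phi(S(s))}{Z_T(s)}+\frac{jS(s)}{Z_C(s)},\qquad f(s)=\rho(N(s),s).$$

Call a cut $(j,s)$ *cheap* if $\Lambda q_j\rho(j,s)\le1$. By Lemma 10, the tower completion at a cheap cut $(1+\epsilon)$-dominates $\mathbf t$.

Cheap cuts exist because $S(s)=0$ for $s\ge\alpha_l$. Let $(j^*,\sigma)$ be the cheap cut with the least index and, subject to that, the least time. The least time exists because $\rho(j^*,\cdot)$ is right-continuous.

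Almost everywhere, $f\chi=-2\frac d{ds}\ln(Z_TZ_C)$. Also $\epsilon\bar T\le Z_T\le\bar T$ and $\epsilon\bar C\le Z_C\le\bar C$. Consequently,

$$\int_0^\infty f\le\frac2\epsilon,\qquad\int_0^\infty f\chi\le4\ln\frac1\epsilon.\tag{7}$$

### 7.3 Machines before the first cheap cut

Put $\beta=\epsilon/(16\Lambda)$.

**Lemma 11.** Let $j_0\le j_1<j^*$ and $\tau=t_{j_1}$. If $\int_{t_{j_0}}^\tau f\le\beta$, then

$$\sum_{j=j_0}^{j_1}h\big(2(\tau-t_j)/\epsilon\big)\le3.$$

*Proof.* Fix $j$ in this range, and write $d=\tau-t_j$ and $\eta=h(2d/\epsilon)$. We claim that

$$\eta\le\frac1{j_1}+\frac2\beta\int_{t_j}^\tau\frac S{Z_C}.\tag{8}$$

Assume $\eta\ge1/j_1$, so that $d>0$. Let $i$ be the least positive integer with $\eta\ge1/i$. Then $i\le j_1$ and $q_i\le2d/\epsilon$. No cut $(i',s)$ with $i\le i'\le j_1$ is cheap. Each such cut therefore satisfies

$$\rho(i',s)>\frac1{\Lambda q_i}\ge\frac{8\beta}d.\tag{9}$$

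In particular, $f>8\beta/d$ on $[\max\{t_i,t_j\},\tau)$, so this interval has length at most $d/8$. It follows that $t_i\ge t_j+d/2$. Hence $i>j\ge1$, and the minimality of $i$ gives $\eta<1/(i-1)\le2/i$.

The logarithms of $Z_T$ and $Z_C$ decrease at rate at most $f/2$. So each allowance changes by a factor of at most $e^{\beta/2}\le2$ on $[t_j,t_i]$. Since $S$ is nonincreasing, (9) applied to the cut $(i,t_i)$ gives $\rho(i,s)>4\beta/d$ throughout this interval. Therefore

$$\int_{t_j}^{t_i}\frac{\phi(S)}{Z_T}+i\int_{t_j}^{t_i}\frac S{Z_C}>2\beta .$$

The first integral is at most $\beta$. Thus $1/i<\beta^{-1}\int_{t_j}^\tau S/Z_C$, which proves (8).

Now sum (8) over $j$, using

$$\sum_{j=j_0}^{j_1}\int_{t_j}^\tau\frac S{Z_C}\le\int_{t_{j_0}}^\tau\frac{NS}{Z_C}\le\beta.\qquad∎$$

Partition $[j^*]$ into intervals, called *blocks*, as follows.

- The index $j^*$ and each index at most $\lceil1/\epsilon\rceil$ form singleton blocks.
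- The other indices above $m/R$ are grouped by starting time.
- The remaining indices $j$ are grouped by the value of $\lfloor\beta^{-1}\int_0^{t_j}f\rfloor$.

If $j\le m/R$, then $\chi=1$ on $[0,t_j)$. By (7), there are $O(\Lambda\epsilon^{-1}\log(1/\epsilon))$ blocks of the third kind.

Let $\tau_j$ be the last starting time in the block of $j$, and put $\eta_j=h(2(\tau_j-t_j)/\epsilon)$. In blocks of the first two kinds, $\eta_j=0$. Lemma 11 applies to each block of the third kind. Hence the number $B$ of blocks and the sum $A=\sum_{j\le j^*}\eta_j$ satisfy

$$A=O\big(\Lambda\epsilon^{-1}\log(1/\epsilon)\big),\qquad B=O\big(\Lambda\epsilon^{-1}\log(1/\epsilon)+\epsilon^{-1}\log R\big).\tag{10}$$

### 7.4 Proof of Theorem 5

Let $\mathbf t'$ be the tower completion at $(j^*,\sigma)$ with spacing $q_{j^*}$. It has $t'_j=t_j$ for $j\le j^*$.

**Lemma 12.** The policy $\mathbf t'$ is $e^{4\epsilon}$-dominated by a $k$-tower policy with $k\le B+2A/\epsilon+3$, base $j^*$, start $(1+\epsilon)\sigma$ and spacing $(1+\epsilon)q_{j^*}$.

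*Proof.* For $j>j^*$, set $\tau_j=t'_j$ and $\eta_j=0$. Put

$$\tilde h(x)=h((1+\epsilon)x),\qquad U_j(s)=\min\{h(s-t'_j),\eta_j\},\qquad V_j(s)=\min\{U_j(s),\tilde h(s-\tau_j)\}.$$

For all $j$ and $s$,

$$h(s-t'_j)\le\tilde h(s-\tau_j)+U_j(s)-V_j(s)\le\tilde h(s-t'_j).\tag{11}$$

Indeed, the middle expression equals $\max\{\tilde h(s-\tau_j),U_j(s)\}$, which gives the right inequality. For the left one, let $d=\tau_j-t'_j$. If $s-t'_j\le2d/\epsilon$, then $U_j(s)=h(s-t'_j)$. Otherwise $s-\tau_j\ge d/\epsilon$, and so $(1+\epsilon)(s-\tau_j)\ge s-t'_j$.

*Linear constraints.* We seek weights $x_j\ge0$ for $j\le j^*$, and fix $x_j=1$ for $j>j^*$. The vectors $(U_j(s))_j$ and $(V_j(s))_j$ are coordinatewise nondecreasing in $s$ and take finitely many values. Their coordinate sums $U(s)$ and $V(s)$ lie in $[0,A]$. Impose the following equations.

1. The weights in each block sum to the size of that block.
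2. $\sum_jx_j\int_{t'_j}^\infty S'=\sum_j\int_{t'_j}^\infty S'$. The right side equals $\bar C(\mathbf t')$.
3. In each nonempty level set of $\lfloor U/\epsilon\rfloor$, choose a point $s$ where $(U_j(s))_j$ is smallest, and require $\sum_jx_jU_j(s)=U(s)$.
4. In each nonempty level set of $\lfloor V/\epsilon\rfloor$, choose a point $s$ where $(V_j(s))_j$ is largest, and require $\sum_jx_jV_j(s)=V(s)$.

There are at most $B+2A/\epsilon+3$ equations, and the all-ones vector satisfies them. By Carathéodory's theorem, a system of $k$ linear equations with a nonnegative solution has a nonnegative solution with at most $k$ nonzero entries. Fix such a solution $(x_j)_{j\le j^*}$.

By items 3 and 4 and monotonicity, $\sum_jx_jU_j(s)\ge U(s)-\epsilon$ and $\sum_jx_jV_j(s)\le V(s)+\epsilon$ for every $s$. By item 1, $\sum_jx_j\tilde h(s-\tau_j)=\sum_j\tilde h(s-\tau_j)$. Both sides of (11) now give

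$$\sum_jx_j\tilde h(s-t'_j)\ge H'(s)-2\epsilon\qquad\text{for every }s.\tag{12}$$

*Integer weights.* Let $P_j=x_1+\dots+x_j$, with $P_0=0$, and put $y_j=\lceil P_j\rceil-\lceil P_{j-1}\rceil$. Then $y_j=0$ whenever $x_j=0$. Also $y_1=1$, $\sum_{j\le j^*}y_j=j^*$, and $y_j=1$ for $j>j^*$.

Because of the singleton blocks, each $P_j$ is an integer or is at least $1/\epsilon$. Thus

$$P_j\le y_1+\dots+y_j\le(1+\epsilon)P_j.\tag{13}$$

The values $\tilde h(s-t'_j)$ are nonnegative and nonincreasing in $j$. The left inequality in (13) therefore shows that (12) also holds with $y$ in place of $x$.

*The new policy.* Let $\mathbf t''$ start $y_j$ machines at time $(1+\epsilon)t'_j$. It is a tower policy with the stated parameters. By (12) and (13),

$$S''((1+\epsilon)s)\le e^{2\epsilon}S'(s),\qquad N''((1+\epsilon)s)\le(1+\epsilon)\sum_{j:\,t'_j\le s}x_j .$$

Substituting in (1) and using item 2, we obtain

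$$\bar T(\mathbf t'')\le(1+\epsilon)e^{2\epsilon}\bar T(\mathbf t'),\qquad\bar C(\mathbf t'')\le(1+\epsilon)^2e^{2\epsilon}\bar C(\mathbf t').\qquad∎$$

The rounding in Section 7.1 and the tower completion each lose a factor of at most $1+\epsilon$. So $\mathbf t''$ $e^{6\epsilon}$-dominates the given policy. Both $\Lambda$ and $\log R$ are $O(\log\log4n)$, and (10) gives the required bound on $k$. This proves Theorem 5. ∎

### 7.5 Proof of Theorem 6

*Bounding the gaps.* Let $\mu=\int_0^\infty S$, computed for $\mathbf t$. Then $\alpha_1\le\mu\le\alpha_l$ and $\bar C(\mathbf t)\le m\mu$. The rounding in Section 7.1 did not increase $S$, so $\mu$ is at most each metric of the given policy.

If $(j,s)$ is a cut and $S(s_0)\le1/e$ for some $s_0\le s$, then $jh(s_0)\ge H(s_0)\ge1$, and so $q_j\le s_0$. By Markov's inequality, $S(e\mu)\le1/e$. For $e\mu\le s<\sigma$, the cut $(N(s),s)$ is not cheap, and hence $f(s)>1/(\Lambda e\mu)$. Now (7) gives

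$$\sigma\le e\mu(1+2\Lambda/\epsilon)\le9\Lambda\mu/\epsilon .$$

If $S(\sigma)\le1/e$, then $q_{j^*}\le\sigma$. Otherwise, cheapness gives $q_{j^*}\le eZ_C(\sigma)/\Lambda\le m\mu$. So the start and the spacing of $\mathbf t''$ are both at most $14m\Lambda\mu/\epsilon$.

*The set $\mathcal F$.* Let $I$ be least with $(1+\epsilon)^I\ge28m^3\Lambda/\epsilon^2$. For each integer power of two $\delta\in[\epsilon\alpha_1/(2m^2),\ \epsilon\alpha_l/m^2]$, put

$$\mathcal D_\delta=\{\delta(1+\epsilon)^i:0\le i\le I\}.$$

A member of $\mathcal F$ is specified by such a $\delta$, counts $n_1\le\dots\le n_k$ in $\mathcal G$, gaps $d_1,\dots,d_k\in\mathcal D_\delta\cup\{0\}$, and a spacing $u\in\mathcal D_\delta$. It raises the number of machines to $n_i$ at time $d_1+\dots+d_{i-1}$. It then follows the tower with base $n_k$, start $d_1+\dots+d_k$ and spacing $u$.

There are at most $\log(4\alpha_l/\alpha_1)$ choices of $\delta$. Both $|\mathcal G|$ and $I$ are $(\epsilon^{-1}\log2mn)^{O(1)}$. This gives the stated bound on $|\mathcal F|$.

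*Rounding into $\mathcal F$.* Choose a power of two $\delta\in[\epsilon\mu/(2m^2),\epsilon\mu/m^2]$. In $\mathbf t''$, round the spacing and each positive gap before the tower up to $\mathcal D_\delta$. This is possible by the bounds above. Call the result $\hat{\mathbf t}$. Each difference $d$ between consecutive starting times is replaced by a number in $[d,(1+\epsilon)d+\delta]$.

Fix the execution times, and let copy $r$ finish task $i$ under $\mathbf t''$. Then $\hat T_i-\hat t_j\le X_{i,r}+\hat t_r-\hat t_j$. If $r<j$, then $\hat t_r-\hat t_j\le t''_r-t''_j$. If $r\ge j$, then $\hat t_r-\hat t_j\le(1+\epsilon)(t''_r-t''_j)+m\delta$. In both cases,

$$|\hat T_i-\hat t_j|^+\le(1+\epsilon)|T''_i-t''_j|^++m\delta .$$

Taking $j=1$ bounds the completion time, and summing over $j$ bounds the machine time. Each metric of $\hat{\mathbf t}$ is thus at most $1+\epsilon$ times that of $\mathbf t''$, plus $m^2\delta\le\epsilon\mu$.

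Finally, round the counts before the tower up to $\mathcal G$, and rebuild the tower on the rounded base. This multiplies $N$ pointwise by a factor in $[1,1+\epsilon]$, so Lemma 9 applies. After padding with zero gaps and repeated counts if necessary, the result belongs to $\mathcal F$. It $e^{9\epsilon}$-dominates the given policy.

*Running time.* The logarithm of $(\epsilon^{-1}\log2mn)^{O(k)}$ is $O(xy)$, where $x=\epsilon^{-2}\log^2(1/\epsilon)$ and $y=(\log\log4mn)^2$. By Young's inequality, $xy\le x^{5/4}+y^5$. Here $x^{5/4}=O(\epsilon^{-3})$, and $y^5=o(\log mn)$ as $mn\to\infty$. Hence $|\mathcal F|\le2^{O(\epsilon^{-3})}\ell^{O(1)}$. Each member can be constructed and evaluated exactly in time polynomial in $\ell$ and $1/\epsilon$. ∎

## 8 Concluding remarks

For one task and a fixed accuracy, the worst-case number of forks needed is $\log^*m$ up to an additive constant. The single-task problem has an efficient polynomial-time approximation scheme, and for $\lambda<1$ it has no fully polynomial one unless P = NP.

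Three questions remain. First, our bounds on the dependence of the number of forks on $\epsilon$ leave a gap between $\Omega(1/\epsilon)$ and $O(\epsilon^{-2}\log(1/\epsilon))$. Second, the constants in $\mathcal F$ are too large for direct use, so a faster search over tower policies would be valuable. Third, our multi-task guarantee concerns a common starting time vector. It does not cover policies that treat tasks differently or react to the completion of other tasks.

## References

[1] J. Dean and L. A. Barroso. The tail at scale. *Communications of the ACM* 56(2), 2013.

[2] D. Wang, G. Joshi and G. Wornell. Efficient task replication for fast response times in parallel computation. arXiv:1404.1328, 2014.

[3] D. Wang, G. Joshi and G. Wornell. Efficient straggler replication in large-scale parallel computing. arXiv:1503.03128, 2015.

[4] M. F. Aktas and E. Soljanin. Straggler mitigation at scale. arXiv:1906.10664, 2019.

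[5] G. Joshi, E. Soljanin and G. Wornell. Efficient redundancy techniques for latency reduction in cloud systems. arXiv:1508.03599, 2015.

[6] A. Badita, P. Parag and V. Aggarwal. Optimal server selection for straggler mitigation. arXiv:1911.05918, 2019.

[7] S. Stein, E. H. Gerding, A. C. Rogers, K. Larson and N. R. Jennings. Algorithms and mechanisms for procuring services with uncertain durations using redundancy. *Artificial Intelligence* 175, 2011.

[8] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47, 1993.

[9] J. Gil, Y. Matias and U. Vishkin. Towards a theory of nearly constant time parallel algorithms. *FOCS*, 1991.

[10] C. Lenzen and R. Wattenhofer. Tight bounds for parallel randomized load balancing. *STOC*, 2011.

[11] F. Afrati et al. Approximation schemes for minimizing average weighted completion time with release dates. *FOCS*, 1999.

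[12] B. Codenotti, I. Gerace and S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. *Linear Algebra and its Applications* 285, 1998.

[13] J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 2006.
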